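# Counting the latent dimensions of low-rank recurrent neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-dimensional neural activity is commonly modeled either by a latent linear dynamical system (LDS) or by a low-rank recurrent neural network (RNN). Valente, Ostojic and Pillow showed that a linear RNN of rank $r$ is an LDS with at most $2r$ latent dimensions, provided that its noise is aligned with its connectivity. How many dimensions are really needed, and what is lost with fewer? Here we find the exact minimal dimension, without the alignment condition, and for every prescribed observation noise covariance. It is exactly $2r$ when the observation noise must be nonsingular. When all noise is independent across neurons, it is generically the number of neurons. We then determine, within a factor of four, the Kullback–Leibler error of the best LDS of any given dimension, by two explicit bounds that are both attained. In the opposite direction, we give a necessary and sufficient condition for an LDS to approach an RNN as the population grows.

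## 1 Introduction

The joint activity of many neurons can often be summarized by a few collective variables [1]. Two families of models are built on this observation. In a latent LDS, the collective variables are hidden and the neurons report them with noise [2, 3]. In a low-rank RNN, they are generated by the connections between the neurons themselves [4, 5]. Reading the latent dimension of the first model as a statement about the connectivity of the second requires a quantitative link between the two.

Valente, Ostojic and Pillow [6] established such a link for linear Gaussian models. They mapped an RNN of rank $r$ to an LDS of dimension between $r$ and $2r$. The two noise sources of this LDS are independent only if the span of the connectivity vectors is invariant under the RNN noise covariance. They also argued that an LDS, although generally non-Markovian, becomes an RNN in the limit of many neurons. They did not address minimality or bound the divergence between the models.

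Related questions arise in time series analysis. Reduced-rank autoregressions can be split into a dynamic component and an uncorrelated white component [7–9], and the overlap between their left and right subspaces has been used for estimation [10]. Dynamic factor models have been rewritten as autoregressions with moving-average errors [11]. Realization theory relates state dimension to Hankel rank [12], and the extra restriction imposed by independent noises is studied in [13]. Methods for extracting a predictive subspace include [14, 15], and the difficulty of using one subspace for both past and future is discussed in [16]. We have not found in this literature the dimension formulas under noise constraints, or the approximation bounds, proved below.

In this paper, we replace the bound $2r$ by exact formulas (Theorems 2 and 3). We then show that the error of the best $d$-dimensional LDS is governed by the trailing eigenvalues of one explicit matrix (Theorem 4). For diagonal observation noise, we compute an error that persists until the latent dimension is of the order of the population size (Theorem 5). These are our main results. We begin with the opposite mapping, for which the large-population limit of [6] turns out to need an additional hypothesis (Theorem 1).

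## 2 Modeling frameworks

Both models describe a zero-mean Gaussian sequence $y_t\in\mathbb R^n$.

### 2.1 Latent LDS model

An LDS of dimension $d$ is given by

$$x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+v_t,$$

with $x_t\in\mathbb R^d$, $w_t\sim\mathcal N(0,Q)$ and $v_t\sim\mathcal N(0,R)$. The initial state and all noise vectors are mutually independent. The matrices $Q$ and $R$ may be singular, and $C$ may have any rank.

### 2.2 Low-rank linear RNN

An RNN of rank $r$ is given by

$$y_{t+1}=Jy_t+\epsilon_t,\qquad J=MN^\top,$$

with independent $\epsilon_t\sim\mathcal N(0,P)$. The matrices $M$ and $N$ are $n\times r$ and have full column rank.

### 2.3 Comparing the two models

Two models are *equivalent* if they give the same law to $(y_t)$. Except in Section 4.1, we assume that $P\succ0$, that $A$ and $J$ are stable (spectral radius below one), and that both models are stationary. The stationary covariances solve $\Sigma=A\Sigma A^\top+Q$ and $S=JSJ^\top+P$. With $z=e^{i\omega}$, the spectral densities of the RNN and of the LDS are

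$$\Phi=(zI-J)^{-1}P(zI-J)^{-*},\qquad \Psi=R+C(zI-A)^{-1}Q(zI-A)^{-*}C^\top .$$

Write $\langle\cdot\rangle$ for the average over $\omega\in[0,2\pi]$, and let $f(t)=t-1-\log t$. For positive definite $F$ and $G$, let $\delta(F,G)$ be the sum of $f$ over the eigenvalues of $G^{-1}F$. The Kullback–Leibler divergence per time step is [17]

$$D(\Phi\|\Psi)=\tfrac12\langle\delta(\Phi,\Psi)\rangle=\tfrac12\big\langle \operatorname{tr}\Psi^{-1}\Phi+\log\det\Psi-\log\det\Phi-n\big\rangle. \tag{1}$$

In (1) we consider only densities that are positive definite at every frequency. For other LDS densities the integral is infinite.

We use three standard facts.

- **Data processing.** If $B$ has full column rank, then $\delta(B^*FB,B^*GB)\le\delta(F,G)$, with equality when $B$ is square.
- **Prediction formula** [18]. A stationary Gaussian process with continuous spectral density $\Phi\succ0$ satisfies $\langle\log\det\Phi\rangle=\log\det\operatorname{Cov}(y_t\mid y_{<t})$.
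- **Interlacing.** If a symmetric matrix is compressed to a subspace of codimension $k$, the $j$th largest eigenvalue of the compression is at least the $(j+k)$th largest eigenvalue of the matrix.

## 3 Mapping from LDS models to low-rank RNNs

Fix $A$ and $Q$ with $\Sigma\succ0$. Suppose that $R\succ0$ and that $C$ has rank $d$. The error of decoding $x_t$ from $y_t$ by weighted least squares has covariance

$$\Gamma=(C^\top R^{-1}C)^{-1}.$$

We model a growing population by $n\Gamma\to\Gamma_*\succ0$. For $R=I$ and independent standard normal entries in $C$, this holds almost surely with $\Gamma_*=I$.

Let $\Delta$ be the minimum of $D(\Psi\|\Phi)$ over all RNNs. It is attained by the first-order approximation of [6, 19].

**Theorem 1.**

*(a) If $Q\succ0$, then $\Delta\le\frac12\|Q^{-1/2}A\Gamma Q^{-1/2}\|_F^2$ for every $n$, and*

$$n^2\Delta\to\tfrac12\operatorname{tr}\big[Q^{-1}A\Gamma_*(Q^{-1}-\Sigma^{-1})\Gamma_*A^\top\big].$$

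*(b) If $Q$ is singular, let the columns of $Z$ be an orthonormal basis of $\ker Q$, and let $T(\omega)=Z^\top(zI-A)\Gamma_*(zI-A)^*Z$. Then*

$$\Delta\to\tfrac12\big(\log\det\langle T\rangle-\langle\log\det T\rangle\big).$$

*This limit is zero if and only if $Z^\top A\Gamma_*Z=0$.*

The proof is in Appendix A. Part (a) agrees with the order $1/n$ suggested in [11] for the moving-average coefficients.

Part (b) shows that a large population is not always enough. For example, take

$$A=\begin{pmatrix}0&0\\1&a\end{pmatrix},\qquad Q=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad \Gamma_*=I,\qquad 0<|a|<1 .$$

Then $Z^\top A\Gamma_*Z=a$, so this LDS stays at a positive divergence from every RNN. The argument in [6, Appendix B] normalizes the latent prediction covariance to the identity and then treats $C$ as having independent entries of unit variance. When $Q$ is singular, this covariance degenerates as $n$ grows, and the two steps are incompatible.

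## 4 Mapping low-rank RNNs onto LDS models

### 4.1 The minimal latent dimension

In this subsection, $J$, $P\succeq0$ and the Gaussian initial condition $y_0$ are arbitrary.

**Theorem 2.** *The sequence $(y_t)_{t\ge1}$ is the output of an LDS of dimension*

$$d_*=\operatorname{rank}\,[M,\ PN]\le 2r.$$

*If $\operatorname{Cov}(y_t)$ is invertible for some $t\ge1$, as it is when $P\succ0$, no LDS of smaller dimension has this output law.*

*Proof.* We split the noise into the part that the recurrence reads and the rest. This splitting comes from [7]; see [9, Proposition 1] for stationary processes with $P\succ0$. With $^+$ denoting the pseudoinverse, put

$$w_t=\mathbb E[\epsilon_t\mid N^\top\epsilon_t]=PN(N^\top PN)^+N^\top\epsilon_t,\qquad v_{t+1}=\epsilon_t-w_t .$$

These Gaussian vectors are independent, and $N^\top v_{t+1}=0$ almost surely. The vector $x_{t+1}=Jy_t+w_t$ lies in $\operatorname{range}[M,PN]$. For $t\ge1$ we have $y_t=x_t+v_t$ and $x_{t+1}=Jx_t+w_t$. Choosing coordinates on that range gives the LDS.

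For minimality, we use the familiar fact that lagged covariances lie in the loading space [20]. Let $S_t=\operatorname{Cov}(y_t)$ be invertible. In any equivalent LDS,

$$JS_t=\operatorname{Cov}(y_{t+1},y_t)=C\operatorname{Cov}(x_{t+1},x_t)C^\top .$$

Thus $\operatorname{range}C$ contains the column and row spaces of $JS_t$, which are $\operatorname{range}M$ and $\operatorname{range}S_tN$. Since $S_tN=PN+JS_{t-1}J^\top N$, their sum is $\operatorname{range}[M,PN]$. ∎

The construction in [6] uses $\operatorname{range}[M,N]$. Under the invariance condition required there, this space contains $\operatorname{range}[M,PN]$, so Theorem 2 recovers that bound.

### 4.2 Constraints on the observation noise

The construction above has a singular $R$, as does that of [6]. Models fitted to data usually have a nonsingular $R$, and often a diagonal one. We therefore solve the problem for each $R$ separately. Define the overlap

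$$s=\dim(\operatorname{range}M\cap\operatorname{range}PN),$$

so that $d_*=2r-s$.

**Theorem 3.**

*(a) An equivalent LDS with a prescribed observation noise $R\succeq0$ exists if and only if $R\preceq\Phi(\omega)$ for all $\omega$. Its minimal dimension is then*

$$d(R)=\operatorname{rank}\begin{pmatrix}P-R&M\\N^\top R&0\end{pmatrix}. \tag{2}$$

*(b) For every $k\ge0$, the minimal dimension of an equivalent LDS with $\dim\ker R\le k$ is*

$$2r-\min(k,s).$$

*In particular, with $R\succ0$ the minimum is exactly $2r$ for every network.*

*(c) Suppose that $P$ is diagonal. The minimal dimension of an equivalent LDS with diagonal $R$ is*

$$\dim\big(\operatorname{range}M+\operatorname{span}\{e_i:Je_i\ne0\}\big).$$

*It equals $n$ if every neuron has an outgoing connection, even when $r=1$.*

The proof is in Appendix B. By (b), each dimension saved below $2r$ requires one direction observed without noise.

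Part (b) also identifies the Markovian LDS models with nonsingular observation noise: in dimension $d$, their laws are exactly those of the RNNs of rank at most $d/2$. These equivalences hold at finite $n$ and lie outside the limit cases of [6].

### 4.3 Approximation with fewer dimensions

A rank can change under a small perturbation, so it does not tell us how much each dimension matters. Let

$$\mathcal E_d=\inf\{D(\Phi\|\Psi):\ \Psi\text{ comes from an LDS of dimension at most }d\}.$$

This is a nonconvex optimization over $A$, $C$, $Q$ and $R$. We bound it using the eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of $S\Omega$, where

$$\Omega=P^{-1}+J^\top P^{-1}J=\operatorname{Cov}(y_t\mid y_{t-1},y_{t+1})^{-1}.$$

Each $\lambda_i$ is the factor by which the variance of one mode decreases when the two neighboring time steps are revealed.

**Theorem 4.** *All $\lambda_i$ are at least one, and exactly $d_*$ of them exceed one. For every $d$,*

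$$\frac14\sum_{i>d}\log\lambda_i\;\le\;\mathcal E_d\;\le\;\sum_{i>d}\log\frac{1+\lambda_i}{2}. \tag{3}$$

*The upper bound is satisfied by an explicit LDS whose loadings are the top $d$ eigenvectors of $S\Omega$. Both bounds are sharp: for each $\lambda>1$, each is an equality for some network with all $\lambda_i=\lambda$ and some $0<d<n$.*

The proof is in Appendix C. The right side of (3) is at most four times the left side, and the ratio tends to two as $\lambda_{d+1}\to1$. One eigendecomposition therefore gives an LDS within a factor of four of the global optimum. This factor does not depend on the size, rank or non-normality of the network, or on its distance to instability.

### 4.4 Approximation with independent noise across neurons

Requiring $R\succ0$ does not change $\mathcal E_d$, because a small multiple of $I$ can be added to $R$. Requiring $R$ to be diagonal does change it.

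Let $P$ be diagonal, and rescale the neurons so that $P=I$. Let $J\neq0$ and $q=d_*$. Write $J=UJ_0U^\top$, where the $q$ columns of $U$ are an orthonormal basis of $\operatorname{range}[M,N]$. Set

$$\mu=\max_i\|U^\top e_i\|^2 .$$

This is of order $q/n$ when the connectivity is spread evenly over the neurons. Let $\varphi_j(\omega)$ be the eigenvalues of $\varphi=(zI-J_0)^{-1}(zI-J_0)^{-*}$, and define

$$\mathcal G(\rho)=\frac12\Big\langle\sum_{j=1}^q f\big(\min(\varphi_j/\rho,1)\big)\Big\rangle\quad\text{for }\rho>0,$$

with $\mathcal G(\rho)=0$ for $\rho\le0$.

**Theorem 5.** *We have $\mathcal G(1)>0$. Every LDS of dimension at most $d$ with diagonal $R$ satisfies*

$$D(\Phi\|\Psi)\ge\mathcal G(1-\eta),\qquad \eta=(d+q)\mu+2\sqrt{q\mu\,\mathcal G(1)} . \tag{4}$$

*For fixed $J_0$, if $d\to\infty$ and $d\mu\to0$, the infimum of $D(\Phi\|\Psi)$ over these models converges to $\mathcal G(1)$.*

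The proof is in Appendix D. Recurrence suppresses fluctuations below the noise level in some directions and at some frequencies. Latent variables can only add power to the observation noise, and $\mathcal G(1)$ is the cost of missing this suppression.

For example, let $J=g\,u_1u_2^\top$ with $u_1,u_2$ orthonormal and $g>0$. The singular values of $zI-J_0$ are $\sigma^{\pm1}$, where $\sigma=(g+\sqrt{g^2+4})/2$. Hence $\mathcal G(1)=f(\sigma^{-2})/2$, or about $0.47$ nats per step for $g=2$. With evenly spread $u_1,u_2$ and diagonal $R$, this loss remains asymptotically for any $d=o(n)$. With unrestricted $R$, two dimensions give an exact model.

## 5 Discussion

We have determined how many latent dimensions a linear low-rank RNN requires. The answer is $2r-s$ with unrestricted observation noise, $2r$ with nonsingular observation noise, and generically $n$ when both models have diagonal noise. The dimension of a fitted LDS therefore informs us about connectivity rank only together with the noise model. Theorems 4 and 5 measure the loss in expected log-likelihood when too few dimensions are used.

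Some questions remain. Theorem 4 does not give $\mathcal E_d$ exactly, although neither summand in (3) can be replaced by a better function of $\lambda_i$. Our lower bounds also assume that all neurons are recorded. The upper bounds in Theorems 2 and 4 pass to any subset of neurons, but need not be optimal there. Finally, we have not treated nonlinear networks or non-Gaussian observations.

## References

1. J. P. Cunningham and B. M. Yu. Dimensionality reduction for large-scale neural recordings. *Nature Neuroscience* 17, 2014.
2. S. Roweis and Z. Ghahramani. A unifying review of linear Gaussian models. *Neural Computation* 11, 1999.
3. J. H. Macke et al. Empirical models of spiking in neural populations. *NIPS*, 2011.
4. F. Mastrogiuseppe and S. Ostojic. Linking connectivity, dynamics, and computations in low-rank recurrent neural networks. *Neuron* 99, 2018.
5. M. Pals et al. Inferring stochastic low-rank recurrent neural networks from neural data. *NeurIPS*, 2024.
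6. A. Valente, S. Ostojic and J. Pillow. Probing the relationship between linear dynamical systems and low-rank recurrent neural network models. arXiv:2110.09804, 2021.
7. M. Centoni and G. Cubadda. Measuring the business cycle effects of permanent and transitory shocks in cointegrated time series. *Economics Letters* 80, 2003.
8. G. Cubadda and A. Hecq. Dimension reduction for high dimensional vector autoregressive models. arXiv:2009.03361.
9. G. Cubadda. VAR models with an index structure: A survey with new results. arXiv:2412.11278.
10. D. Wang, X. Zhang, G. Li and R. S. Tsay. High-dimensional vector autoregression with common response and predictor factors. arXiv:2203.15170.
11. S. Bhamidi, D. Patel and V. Pipiras. Dynamic factor and VARMA models: equivalent representations, dimension reduction and nonlinear matrix equations. arXiv:2307.09974.
12. H. Akaike. Stochastic theory of minimal realization. *IEEE Transactions on Automatic Control* 19, 1974.
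13. F. Desbouvries, Y. Petetin and A. Salaün. Expressivity of hidden Markov chains vs. recurrent neural networks from a system theoretic viewpoint. arXiv:2208.08175.
14. D. G. Clark, J. A. Livezey and K. E. Bouchard. Unsupervised discovery of temporal structure in noisy data with dynamical components analysis. arXiv:1905.09944.
15. Y. Mo and S. J. Qin. Probabilistic reduced-dimensional vector autoregressive modeling with oblique projections. arXiv:2401.07206.
16. M. Tegmark. Latent representations of dynamical systems: when two is better than one. arXiv:1902.03364.
17. M. S. Pinsker. *Information and Information Stability of Random Variables and Processes*. Holden-Day, 1964.
18. N. Wiener and P. Masani. The prediction theory of multivariate stochastic processes, I. *Acta Mathematica* 98, 1957.
19. M. Pachitariu, B. Petreska and M. Sahani. Recurrent linear models of simultaneously-recorded neural populations. *NIPS*, 2013.
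20. C. Lam, Q. Yao and N. Bathia. Estimation of latent factors for high-dimensional time series. *Biometrika* 98, 2011.

## Appendix A: The large population limit

We prove Theorem 1. All covariances here are computed under the LDS. For an RNN $(J,P)$,

$$2D(\Psi\|\Phi)=\operatorname{tr}P^{-1}\operatorname{Cov}(y_{t+1}-Jy_t)+\log\det P-n-\langle\log\det\Psi\rangle .$$

This is minimized by regressing $y_{t+1}$ on $y_t$ and taking $P$ to be the residual covariance. The resulting $J$ is stable, because $\operatorname{Cov}(y_t)-J\operatorname{Cov}(y_t)J^\top=P\succ0$. By the prediction formula,

$$2\Delta=\log\det\operatorname{Cov}(y_{t+1}\mid y_t)-\log\det\operatorname{Cov}(y_{t+1}\mid y_{\le t}). \tag{5}$$

Let $\xi_t=\Gamma C^\top R^{-1}y_t=x_t+\nu_t$, where $\nu_t$ is white with covariance $\Gamma$. The coordinates of $y_t$ orthogonal to $\operatorname{range}C$ are white and independent of the process $\xi$. Together with $\xi_t$, they determine $y_t$. We may therefore replace $y$ by $\xi$ in (5). Call the two resulting conditional covariances $W_1$ and $W_\infty$.

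Given $\xi_t$, the vectors $x_t$ and $\nu_t$ have the same conditional covariance. Moreover, $\nu_t$ is independent of $\xi_{<t}$. Gaussian conditioning gives

$$W_1=Q+\Gamma+A\big[\Gamma-\Gamma(\Sigma+\Gamma)^{-1}\Gamma\big]A^\top,$$

$$W_\infty=Q+\Gamma+A\big[\Gamma-\Gamma W_\infty^{-1}\Gamma\big]A^\top .$$

Consequently,

$$2\Delta=\log\det\Big(I+W_\infty^{-1}A\Gamma\big[W_\infty^{-1}-(\Sigma+\Gamma)^{-1}\big]\Gamma A^\top\Big).$$

**Part (a).** We have $Q\preceq W_\infty\preceq\Sigma+\Gamma$. Applying $\log(1+t)\le t$ to the eigenvalues gives $2\Delta\le\operatorname{tr}(Q^{-1}A\Gamma Q^{-1}\Gamma A^\top)$, which is the stated bound. Since $W_\infty\to Q$ and $n\Gamma\to\Gamma_*$, expanding the determinant gives the limit.

**Part (b).** We have $W_1=Q+(\Gamma_*+A\Gamma_*A^\top+o(1))/n$. The prediction formula and $\langle\log|\det(zI-A)|\rangle=0$ give

$$\log\det W_\infty=\big\langle\log\det\big(Q+(zI-A)\Gamma(zI-A)^*\big)\big\rangle .$$

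Let $m=\dim\ker Q$, and let $\pi_Q$ be the product of the nonzero eigenvalues of $Q$. Taking a Schur complement shows that

$$n^m\det(Q+G/n)\to\pi_Q\det(Z^\top GZ),$$

uniformly on compact sets of positive definite $G$. We apply this to both determinants. Since $\langle T\rangle=Z^\top(\Gamma_*+A\Gamma_*A^\top)Z$, we obtain the stated limit. By strict concavity of $\log\det$, it vanishes exactly when $T$ is constant, that is, when $Z^\top A\Gamma_*Z=0$. ∎

## Appendix B: Realizations with prescribed observation noise

We first recall Akaike's predictor-space construction [12], with its proof.

**Lemma.** *Let $u_t$ be stationary and Gaussian, with $\Lambda_k=\operatorname{Cov}(u_{t+k},u_t)\to0$. Suppose that $H=(\Lambda_{i+j})_{i,j\ge0}$ has finite rank. Then $u_t$ is the output of a stable LDS with $R=0$ and dimension $\operatorname{rank}H$, and of none with $R=0$ and smaller dimension.*

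*Proof.* In any such LDS, $\Lambda_{i+j}=(CA^i)(A^j\Sigma C^\top)$, so $\operatorname{rank}H\le d$.

Conversely, let $\mathcal X_t$ be the span of the components of $\mathbb E[u_{t+i}\mid u_{\le t}]$ for $i\ge0$. A linear combination of them vanishes exactly when it is uncorrelated with all $u_{t-j}$, $j\geq0$. This happens exactly when the same combination of rows of $H$ vanishes. Thus $\dim\mathcal X_t=\operatorname{rank}H$.

Choose a basis $x_0$ of $\mathcal X_0$, and let $x_t$ be its time shift. Taking $i=0$ gives $u_t=Cx_t$. The tower property gives $\mathbb E[x_{t+1}\mid u_{\le t}]=Ax_t$ for some $A$. The residual $w_t$ is independent of $u_{\le t}$, hence of $x_{\le t}$ and of the earlier residuals.

Finally, $F=\operatorname{Cov}(x_0,(u_0,\dots,u_{-j}))$ has full row rank for some $j$. The matrices $A^kF=\operatorname{Cov}(x_k,(u_0,\dots,u_{-j}))$ tend to zero, so $A$ is stable. ∎

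We now prove Theorem 3.

**Part (a).** The condition is necessary because $\Psi\succeq R$. When it holds, $\Phi-R$ is the spectral density of a Gaussian process with $\Lambda_0=S-R$ and $\Lambda_k=J^kS$ for $k\ge1$. An LDS with noise $R$ is equivalent to the RNN exactly when $Cx_t$ has this law. By the lemma, it remains to compute $\operatorname{rank}H$.

For $i\ge1$, block row $i+1$ is $J$ times block row $i$. For $j\ge1$, block column $j+1$ is block column $j$ times $S^{-1}JS$. Hence

$$\operatorname{rank}H=\operatorname{rank}\begin{pmatrix}S-R&JS\\JS&J^2S\end{pmatrix}=\operatorname{rank}\begin{pmatrix}P-R&JS\\JR&0\end{pmatrix}.$$

For the last equality, subtract $J$ times the first row from the second. Then subtract the second column times $J^\top$ from the first. Since $M$ has full column rank and $N^\top S$ has full row rank, this rank equals (2).

**Part (b).** The kernel of the matrix in (2) is isomorphic to

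$$\mathcal K=\{\xi:\ N^\top R\xi=0,\ (P-R)\xi\in\operatorname{range}M\}.$$

Therefore $d(R)=n+r-\dim\mathcal K$. If $\dim\ker R\le k$, then $\operatorname{rank}N^\top R\ge r-k$, so $d(R)\ge2r-k$. Theorem 2 also gives $d(R)\ge2r-s$.

It remains to attain $2r-k$ for $0\le k\le s$. Change coordinates so that $P=I$, which preserves $r$, $s$ and $\dim\ker R$. Define

$$B=MM^\top+N(I+M^\top M)N^\top,\qquad R_0=(I+B)^{-1}.$$

Since $\Phi^{-1}=I+J^\top J-\bar zJ-zJ^\top$, we have

$$R_0^{-1}-\Phi^{-1}=(M+zN)(M+zN)^*\succeq0 .$$

Thus $R_0\preceq\Phi$. Let $Z$ have $k$ independent columns in $\operatorname{range}M\cap\operatorname{range}N$, and set

$$R=R_0-R_0Z(Z^\top R_0Z)^{-1}Z^\top R_0,$$

with $R=R_0$ when $k=0$. Then $0\preceq R\preceq\Phi$ and $\ker R=\operatorname{range}Z\subseteq\operatorname{range}N$. Hence $\operatorname{rank}N^\top R=r-k$.

Suppose that $N^\top R\xi=0$. The definition of $R$ gives $(I+B)R\xi=\xi-Zc$ for some $c$. It follows that

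$$(I-R)\xi=BR\xi+Zc=MM^\top R\xi+Zc\in\operatorname{range}M .$$

So $\mathcal K=\ker N^\top R$ has dimension $n-r+k$, and $d(R)=2r-k$.

**Part (c).** Rescale the neurons so that $P=I$. If $R\preceq\Phi$, then $R^{1/2}\Phi^{-1}R^{1/2}\preceq I$. For diagonal $R$, averaging the $i$th diagonal entry over $\omega$ gives

$$R_{ii}\big(1+\|Je_i\|^2\big)\le1 .$$

Thus $e_i\in\operatorname{range}(I-R)$ whenever $Je_i\ne0$. The lower bound follows from $d(R)\ge\operatorname{rank}[I-R,\ M]$.

For equality, take $R_{ii}=0$ when $Je_i\ne0$, and $R_{ii}=1$ otherwise. Then $JR=0$, so $(zI-J)R(zI-J)^*=R\preceq I$, which means $R\preceq\Phi$. Also $N^\top R=0$, so (2) has the stated value. ∎

## Appendix C: Bounds on the approximation error

We prove Theorem 4. Both $\mathcal E_d$ and the $\lambda_i$ are invariant under changes of coordinates, so we take $S=I$. The case $d\ge n$ is trivial, and we assume $d<n$.

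Now $P=I-JJ^\top$ and $\|J\|<1$. Set

$$X=P^{-1}-I\succeq0,\qquad Y=J^\top P^{-1}J\succeq0 .$$

Then $\Omega=I+X+Y$, and

$$\operatorname{Cov}(y_t\mid y_{t-1})=(I+X)^{-1},\qquad \operatorname{Cov}(y_t\mid y_{t+1})=I-J^\top J=(I+Y)^{-1}.$$

The ranges of $X$ and $Y$ are those of $J$ and $J^\top$. Their sum has dimension $d_*$, by the proof of Theorem 2. This proves the first assertion.

Let $[U,W]$ be an orthogonal matrix, where $U$ has $d$ columns, and put $u_t=U^\top y_t$. Covariances and mutual informations $\mathcal I$ below are computed under the RNN. The conditional precision of a Gaussian subvector is the corresponding block of the joint precision. Therefore

$$a(W):=\mathcal I(y_t;y_{t-1}\mid u_t)=\tfrac12\log\det(I+W^\top XW),$$

$$b(W):=\mathcal I(y_t;y_{t+1}\mid u_t)=\tfrac12\log\det(I+W^\top YW).$$

**Lower bound.** Take any LDS of dimension at most $d$. Choose $B$ with $n-d$ independent columns and $C^\top B=0$. Then $W:=\Psi B=RB$ does not depend on $\omega$, and has full column rank. Changing the basis of the columns of $B$, we make $W$ orthonormal. Complete it by $U$, and let $h_t=B^\top y_t$.

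Since $B^\top W=B^\top\Psi B\succ0$, the pair $(u_t,h_t)$ is a system of coordinates. In these coordinates $\Psi$ is block diagonal, because $U^\top\Psi B=0$. Its second block is constant.

Let $\Phi'$ be the RNN spectral density in the same coordinates. Let $\Phi_u$ and $\Psi_u$ be the first blocks of the two densities. In (1), the best value of the constant block is $\operatorname{Cov}(h_t)$. Hence

$$2D(\Phi\|\Psi)\ge\mathcal L+\log\det\operatorname{Cov}(h_t)-\langle\log\det\Phi'\rangle, \tag{6}$$

where $\mathcal L=\langle\operatorname{tr}\Psi_u^{-1}\Phi_u+\log\det\Psi_u\rangle-d$.

By nonnegativity of $D(\Phi_u\|\Psi_u)$, the prediction formula and the Markov property,

$$\mathcal L\ge\langle\log\det\Phi_u\rangle=\log\det\operatorname{Cov}(u_t\mid u_{<t})\ge\log\det\operatorname{Cov}(u_t\mid y_{t-1}).$$

The prediction formula also gives

$$\langle\log\det\Phi'\rangle=\log\det\operatorname{Cov}(u_t\mid y_{t-1})+\log\det\operatorname{Cov}(h_t\mid u_t,y_{t-1}).$$

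Substituting these in (6), and using $\operatorname{Cov}(h_t)\succeq\operatorname{Cov}(h_t\mid u_t)$, we get

$$D(\Phi\|\Psi)\ge\mathcal I(h_t;y_{t-1}\mid u_t)=a(W).$$

Reversing time preserves the Markov property and the averaged log-determinants. The same argument therefore gives $D(\Phi\|\Psi)\ge b(W)$, with the same $W$.

For $F,G\succeq0$ we have $\det(I+F+G)\le\det(I+F)\det(I+G)$, because $G^{1/2}(I+F)^{-1}G^{1/2}\preceq G$. With interlacing, this yields

$$D(\Phi\|\Psi)\ge\frac{a(W)+b(W)}2\ge\frac14\log\det(W^\top\Omega W)\ge\frac14\sum_{i>d}\log\lambda_i .$$

**Upper bound.** Let $U$ consist of the top $d$ eigenvectors of $\Omega$, and $W$ of the others. Take

$$C=U,\qquad A=U^\top JU,\qquad Q=I-AA^\top\succ0,\qquad R=WW^\top .$$

Under the RNN, $u_{t+1}-Au_t$ has covariance $Q$, and $W^\top y_t$ has covariance $I$. So $\langle\operatorname{tr}\Psi^{-1}\Phi\rangle=n$, and

$$D(\Phi\|\Psi)=\tfrac12(\log\det Q-\log\det P)=\mathcal I(y_{t+1};y_t)-\mathcal I(u_{t+1};u_t).$$

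By the chain rule, this equals

$$\mathcal I(y_{t+1};y_t\mid u_{t+1})+\mathcal I(u_{t+1};y_t\mid u_t)\le a(W)+b(W).$$

Concavity of $\log\det$ gives

$$a(W)+b(W)\le\log\det\big(I+\tfrac12W^\top(X+Y)W\big)=\sum_{i>d}\log\frac{1+\lambda_i}2 .$$

**Equality in the lower bound.** Take independent copies of the two-neuron network with $J=\gamma e_2e_1^\top$ and $P=I-JJ^\top$, where $0<\gamma<1$. Every eigenvalue is $\lambda=(1-\gamma^2)^{-1}$. For even $d$, model $d/2$ pairs exactly and the others as standard white noise. Each discarded pair costs $\frac12\log\lambda$. The total is $\frac14(n-d)\log\lambda$, which is the lower bound.

**Equality in the upper bound.** Let $n=2$ and $d=1$. Let $J$ be $\gamma$ times a rotation by $\pi/2$, and let $P=(1-\gamma^2)I$. Both eigenvalues are $\lambda=(1+\gamma^2)/(1-\gamma^2)$.

Consider any LDS of dimension at most one, with the notation of (6), and put $c=\cos\omega$. The autocovariance of $u_t$ is $(-\gamma^2)^j$ at lag $2j\ge0$, and zero at odd lags. Thus

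$$\Phi_u=\frac{1-\gamma^4}{(1-\gamma^2)^2+4\gamma^2c^2},$$

which is even in $c$ and decreasing in $|c|$.

The LDS has $\Psi_u=\rho+\kappa/\ell$, where $\rho,\kappa\ge0$ and $\ell=1+A^2-2Ac>0$. So $\theta=1/\Psi_u=\ell/(\rho\ell+\kappa)$ is concave in $c$. Its even part is therefore nonincreasing in $|c|$. Chebyshev's inequality for similarly ordered functions gives

$$\langle\theta\Phi_u\rangle\ge\langle\theta\rangle\langle\Phi_u\rangle=\langle\theta\rangle .$$

Hence $\mathcal L\ge\langle f(\theta)\rangle\ge0=\log\operatorname{Var}(u_t)$. By (6),

$$2D(\Phi\|\Psi)\ge\log\det\operatorname{Cov}\big((u_t,h_t)\big)-\langle\log\det\Phi'\rangle=-\log\det P=2\log\frac{1+\lambda}2 .$$

This matches the upper bound. In both examples, $\lambda$ takes every value above one as $\gamma$ varies. ∎

## Appendix D: Diagonal observation noise

We prove Theorem 5, using $\Phi=U\varphi U^\top+I-UU^\top$. The function $\mathcal G$ is nondecreasing, and it is continuous at $1$.

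**Positivity.** If $\mathcal G(1)=0$, then $\varphi\succeq I$ everywhere. Since $\langle\log\det\varphi\rangle=0$, this forces $\varphi=I$. The process would then be white, contradicting $J\ne0$.

**Lower bound.** Write $D=D(\Phi\|\Psi)$. We may assume $D\le\mathcal G(1)$, since (4) is otherwise immediate. Let $\alpha_i=\max(1-R_{ii},0)$, and order the neurons so that the $\alpha_i$ decrease. We claim that

$$\sum_{i>d+q}\alpha_i^2\le4D. \tag{7}$$

Let $p$ be the number of positive $\alpha_i$. The claim is trivial if $p\le d+q$. Otherwise, choose $W$ with $p-d-q$ orthonormal columns, supported on the first $p$ neurons, such that $C^\top W=0$ and $U^\top W=0$. Then

$$W^\top\Phi W=I,\qquad W^\top\Psi W=I-W^\top\operatorname{diag}(\alpha)W.$$

By interlacing, the eigenvalues of the second matrix are $1-\beta_j$, with $\alpha_{j+d+q}\le\beta_j<1$. Data processing and the inequality $f(1/(1-\beta))\ge\beta^2/2$ give (7).

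Put $\ell_i=\|U^\top e_i\|^2$, so that $\ell_i\le\mu$ and $\sum_i\ell_i^2\le q\mu$. By (7) and the Cauchy–Schwarz inequality,

$$\operatorname{tr}U^\top\operatorname{diag}(\alpha)U=\sum_i\alpha_i\ell_i\le(d+q)\mu+2\sqrt{q\mu D}\le\eta .$$

Thus $U^\top\Psi U\succeq U^\top RU\succeq\rho I$, where $\rho=1-\eta$. There is nothing to prove if $\rho\le0$.

Otherwise, at each frequency let $V$ consist of the orthonormal eigenvectors of $\varphi$ with $\varphi_j<\rho$. Compress $\Phi$ and $\Psi$ by $UV$. This gives $F=\operatorname{diag}(\varphi_j)$ and a matrix $G\succeq\rho I$. The ordered eigenvalues of $G^{-1}F$ are at most the corresponding numbers $\varphi_j/\rho<1$. Since $f$ decreases on $(0,1]$, data processing gives

$$\delta(\Phi,\Psi)\ge\sum_{\varphi_j<\rho}f(\varphi_j/\rho).$$

Averaging over $\omega$ proves (4).

**The limit.** If $d\to\infty$ and $d\mu\to0$, then $\eta\to0$. By (4), the lower limit of the optimal divergence is at least $\mathcal G(1)$.

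For the converse, let $\kappa_L$ be the Fejér mean of degree $L$ of the positive part $(\varphi-I)_+$. It is a positive semidefinite trigonometric polynomial with real coefficients, and it converges uniformly to $(\varphi-I)_+$. Its Hankel matrix has rank at most $q(L+1)$. By the lemma of Appendix B,

$$\Psi_L=I+U\kappa_LU^\top$$

is the spectral density of an LDS with $R=I$ and dimension at most $q(L+1)$. Finally,

$$D(\Phi\|\Psi_L)=D(\varphi\,\|\,I+\kappa_L)\longrightarrow D\big(\varphi\,\|\,I+(\varphi-I)_+\big)=\mathcal G(1).$$

These divergences do not depend on $n$ or $U$. Taking $L=\lfloor d/q\rfloor-1$ completes the proof. ∎
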